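# On the Computational Intelligibility of Tree Ensembles under Arbitrary Aggregation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees offer 9 standard explanation and verification queries in polynomial time, whereas DNF formulae, decision lists, random forests and boosted trees offer none. All these classifiers combine decision trees through an *aggregation rule*. We study the family of classifiers obtained from an arbitrary class of rules. For trees of bounded depth and any class closed under minors, we prove a trichotomy: unless P = NP, the family offers all 9 queries, all but counting, or none. For trees of unrestricted depth and any class whatsoever, we give two characterizations under the Exponential Time Hypothesis. All 9 queries are offered exactly when the rules have bounded degree, in which case the ensembles can be rewritten as decision trees. The 8 queries other than counting are offered exactly when each rule has bounded degree over some prime field. These results rest on a structure theorem for Boolean functions: the only obstructions to bounded degree over $\mathbb F_p$ are large conjunctions, large disjunctions, and counting modulo another prime.

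## 1 Introduction

*Which ways of combining decision trees keep them intelligible?* Audemard et al. (2021) measure the *computational intelligibility* of a family of classifiers by the set of XAI queries that it offers, that is, that can be answered in polynomial time. Barceló et al. (2020) take a similar view. Using 9 queries, Audemard et al. found a sharp gap: decision trees offer all of them, and six other families offer none.

A list of examples does not tell us whether this gap is a general law. Some other way of aggregating trees might keep all the queries while being more succinct than a single tree. There might also be many intermediate levels, especially when the trees have bounded depth. Restrictions of this kind, such as decision lists with short rules, are singled out by Audemard et al. for further study because of their role in learning theory.

We address these questions for all aggregation rules at once. Given a class $\mathcal H$ of Boolean functions, we consider the classifiers $h(T_1,\dots,T_m)$, where $h\in\mathcal H$ and the $T_j$ are decision trees. The rules need not be symmetric, monotone or linear. Every class $\mathcal H$ falls into one of four types, and Table 1 gives the resulting map.

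| Type | Condition on $\mathcal H$ (first that applies) | Example | Depth at most $r$, for fixed $r\ge4$ | Unrestricted depth |
|---|---|---|---|---|
| I | bounded degree | majority of three | all 9 | all 9 |
| II | bounded degree over prime fields | parity | all but counting | all but counting |
| III | no large conjunction or disjunction as a minor | sum divisible by 6 | all but counting | neither counting nor monotonicity |
| IV | any other class | majority | none | none |

*Table 1: Queries offered by $\mathcal H$-ensembles. The negative entries for bounded depth assume that P ≠ NP and that $\mathcal H$ is closed under minors. Those for unrestricted depth assume only the Exponential Time Hypothesis. The positive entries are unconditional.*

Thus, at unrestricted depth, the only fully intelligible ensembles are those that can be rewritten as decision trees. The gap is all-or-nothing for every class of monotone rules. In general there is an intermediate level, and it always comes from modular counting.

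The difficulty is to show that nothing else can happen, since a class of rules has no algebraic structure to start from. Our main contribution, Proposition 1, derives such a structure from the mere absence of large conjunctions and disjunctions. Its proof extracts a group from the class by Ramsey theory, and then applies an inverse theorem for the Gowers norms.

Section 2 gives the background. Sections 3 and 4 define the ensembles and the queries. Section 5 proves the structure theorem. Section 6 derives the map and compares it with earlier work, and Section 7 concludes.

## 2 Formal Preliminaries

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. We write $1_S$ for the indicator vector of $S$, $\oplus$ for bitwise addition modulo 2, and $y^S=\prod_{i\in S}y_i$. The *weight* of a Boolean vector is its number of ones. A *term* is a conjunction of literals.

**Degrees.** Every $h:\mathbb B^m\to\mathbb B$ has a unique multilinear expansion
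$$h(y)=\sum_S a_Sy^S,\qquad a_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}h(1_J)\in\mathbb Z .$$
Its degree is denoted $\deg h$ or $\deg_0h$. For a prime $p$, $\deg_ph$ is the degree after reduction modulo $p$. The *modular degree* of $h$ is the minimum of $\deg_ph$ over all primes. Congruence modulo 0 means equality.

By Lucas' theorem, the base-$p$ digit of $y_1+\dots+y_N$ with place value $p^t$ is congruent modulo $p$ to the elementary symmetric polynomial of degree $p^t$ in the bits $y_i$.

**Minors.** A *minor* of $h$ is obtained by replacing each input of $h$ by a constant or a literal (Pippenger 2002). Variables may be repeated or left unused. Taking minors increases none of the degrees above.

A *spike* of arity $w\ge1$ is a function on $\mathbb B^w$ that takes one of its values at exactly one point. Equivalently, it is a conjunction or a disjunction of $w$ literals on distinct variables. All its degrees equal $w$, and it has spikes of every smaller arity as minors.

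**Ramsey theory.** We use two classical results (Graham, Rothschild and Spencer 1990).

* *Ramsey's theorem.* Fix $j,t$ and a number of colors. If the subsets of size at most $j$ of a large enough set are colored, then inside some $t$-element subset the color depends only on the size.
* *The finite unions theorem.* Fix $w$ and a number of colors. If the nonempty subsets of a large enough set are colored, then there are $w$ disjoint nonempty subsets whose nonempty unions all have the same color.

**Gowers norms.** Let $G$ be a finite abelian group. For $v\in G^j$ and $\omega\subseteq[j]$, put $v_\omega=\sum_{i\in\omega}v_i$. A map $P:G\to\mathbb R/\mathbb Z$ is a *polynomial of degree less than $j$* if
$$\sum_{\omega\subseteq[j]}(-1)^{|\omega|}P(x+v_\omega)=0\quad\text{for all }x,v. \tag{1}$$
We normalize polynomials by $P(0)=0$. If $QG=0$, then $Q^{j-1}P=0$. Indeed, for $j\ge2$, induction applied to the differences of $P$ shows that $Q^{j-2}P$ has constant differences, so it is a homomorphism.

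Write $e(\theta)=e^{2\pi i\theta}$, and call $f:G\to\mathbb C$ *bounded* if $|f|\le1$. The quantity $\|f\|_{U^j}^{2^j}$ is the average over $x,v$ of $\prod_{\omega\subseteq[j]}f(x+v_\omega)$, with the factors of odd $|\omega|$ conjugated. The Gowers–Cauchy–Schwarz inequality (see Tao 2012) gives, for every $x$,
$$\Big|\mathbb E_v\, f(x+v_{[j]})\prod_{i=1}^jb_i(v)\Big|\le\|f\|_{U^j} \tag{2}$$
whenever each $b_i$ is bounded and does not depend on $v_i$. We also use the following result.

> **Inverse theorem** (Jamneshan, Shalom and Tao 2026, Theorem 1.11). For all $Q\ge1$, $j\ge2$ and $\delta>0$ there is $\eta>0$ with the following property. If $QG=0$ and $f$ is bounded with $\|f\|_{U^j}>\delta$, then $|\mathbb E_xf(x)e(-P(x))|>\eta$ for some polynomial $P$ of degree less than $j$.

**ETH.** The Exponential Time Hypothesis is equivalent to the existence of $\eta>0$ such that satisfiability of 3-CNF formulae with $\mu$ clauses cannot be decided in time $O(2^{\eta\mu})$ (Impagliazzo, Paturi and Zane 2001).

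## 3 Tree Ensembles

A *rule* is any Boolean function. For a class $\mathcal H$ of rules, an *$\mathcal H$-ensemble* consists of a Boolean circuit computing some $h\in\mathcal H$, and of decision trees $T_1,\dots,T_m$ over the features $x_1,\dots,x_n$. It represents the classifier
$$\rho(x)=h(T_1(x),\dots,T_m(x)).$$
Its size is $n$ plus the total size of the circuit and the trees. Its *depth* is the largest depth of its trees. Trees can be copied, negated or made constant, so an ensemble whose rule is a minor of $h$ can also be written with the rule $h$.

**Definition 1.** A class is *conjunction-free* if, for some $w$, none of its members has a spike of arity $w$ as a minor. It *counts modulo* a prime $q$ if, for some nonconstant $\kappa:\mathbb Z_q\to\mathbb B$, it contains the *counter* $\kappa(y_1+\dots+y_N)$ for every $N$.

Bounded degree implies bounded modular degree, which implies conjunction-freeness. The following four types therefore partition all classes.

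**Definition 2.** A class has

* *type I* if its degree is bounded;
* *type II* if its modular degree is bounded but its degree is not;
* *type III* if it is conjunction-free but its modular degree is unbounded;
* *type IV* if it is not conjunction-free.

**Example 1.** Single trees, and votes among a fixed number of trees, have type I. DNF formulae, decision lists, random forests and boosted trees use disjunctions, priority rules, majorities and weighted majorities. These classes have type IV.

**Example 2.** The parity of $m$ inputs has degree $m$, but degree 1 modulo 2. Parity rules thus have type II.

**Example 3.** The rules "6 divides the weight" have type III. A minor of such a rule tests an affine form over $\mathbb Z_6$. At any point, some nonempty subset of any six variables can be flipped without changing the form, so there is no spike of arity 6. On the other hand, a symmetric rule with $\deg_p<p^a$ has period $p^a$ in the weight, by Lucas' theorem. Hence $\deg_p$ is unbounded for each $p$. So is the modular degree, since only finitely many primes matter for a given bound (see the proof of Proposition 2).

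## 4 XAI Queries and Two Basic Problems

The queries come from Audemard, Koriche and Marquis (2020). Each takes a classifier $\rho$ and, where relevant, an instance $x$, a class $c\in\mathbb B$, a term $t$ or a feature $x_i$.

* **EMC.** Enumerate the minimum-weight instances $x'\le x$ with $\rho(x')=\rho(x)$.
* **DPI.** Find an inclusion-minimal term, satisfied by $x$, on which $\rho$ is constant.
* **ECO.** Enumerate the instances of the other class that are nearest to $x$ in Hamming distance.
* **CIN.** Count the instances of class $c$.
* **EIN.** Enumerate the instances of class $c$.
* **IMA.** Decide whether $t$ holds on all instances of class $c$ (it is *mandatory*), or on none (it is *forbidden*).
* **IIR.** Decide whether flipping $x_i$ always preserves membership in class $c$.
* **IMO.** Decide whether raising $x_i$ always preserves membership in class $c$ (*monotonicity*), or whether lowering it does (*anti-monotonicity*).
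* **MCP.** Compute the largest distance from $x$ to an instance of its own class.

A family *offers* a query if the query can be answered in polynomial time, or with polynomial delay for an enumeration. The 8 queries other than CIN reduce to two problems.

**Definition 3.** NEAR takes $\rho,c,t$ and an instance $z$. It asks for an instance of class $c$ that satisfies $t$ and is nearest to $z$, if there is one. FLIP takes $\rho,c,i$. It asks whether some $x$ has $\rho(x[x_i\leftarrow0])=c$ and $\rho(x[x_i\leftarrow1])\ne c$.

FLIP answers IIR and IMO. NEAR tests whether a term is compatible with a class, which answers IMA, and answers DPI by greedy deletion of literals. Taking $z$ to be the complement of $x$ gives MCP. Finally, NEAR tests whether a partial assignment extends to a solution, or to an optimal solution. Backtracking then gives EIN, ECO and EMC with polynomial delay. For EMC, one takes $z=0$ and lets $t$ fix the zeros of $x$.

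## 5 On the Structure of Conjunction-Free Rules

Throughout this section, $\mathcal C$ is a conjunction-free class that is closed under minors.

**Proposition 1.**

(a) *Let $p$ be a prime or 0. If $\deg_p$ is unbounded on $\mathcal C$, then $\mathcal C$ counts modulo some prime $q\neq p$.*

(b) *For each $r$, the functions represented by $\mathcal C$-ensembles of depth at most $r$ form a conjunction-free class.*

The proof uses four lemmas. Together they show that a function occurring on many disjoint sets of inputs of a rule is determined by a bounded number of low-degree polynomials.

**Lemma 1.** *There are integers $k$, $Q$ and $W(1),W(2),\dots$, depending only on $\mathcal C$, such that:*

(a) *For any $g_1,\dots,g_s\in\mathcal C$ of arity $W(s)$, some $y\ne0$ satisfies $g_i(y)=g_i(0)$ for all $i$.*

(b) *Two members of $\mathcal C$ of arity $k$ cannot differ at exactly one point.*

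(c) *A symmetric member of $\mathcal C$ takes the same value at any two weights that are congruent modulo $Q$.*

*Proof.* (a) Choose $w$ such that $\mathcal C$ has no spike of arity $w$, and color $y$ by $(g_1(y),\dots,g_s(y))$. For $W(s)$ large enough, the finite unions theorem gives $w$ disjoint nonempty sets of variables whose nonempty unions have one color. Identify the variables within each set and fix the others to 0. Each $g_i$ becomes a function of arity $w$ that is constant outside the origin. It is not a spike, so it is constant.

(b) Take $k=W(2)$. By negating variables, assume that $g$ and $g'$ agree outside the origin. Part (a) gives $y\ne0$ with $g(0)=g(y)=g'(y)=g'(0)$.

(c) Take $Q=(2^k+k)!$. Let $s_0,\dots,s_N$ be the values of the function at each weight, where we may assume $N\ge Q$. Any $k+1$ consecutive values describe a symmetric minor of arity $k$. By (b), the first and the last of them are each determined by the other $k$. So the windows $u_t=(s_t,\dots,s_{t+k-1})$ satisfy
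$$u_t=u_{t'}\iff u_{t+1}=u_{t'+1}.$$
Two of $u_0,\dots,u_{2^k}$ are equal. Hence the whole sequence has a period at most $2^k$, which divides $Q$. ∎

**Definition 4.** A function $g:\mathbb B^d\to\mathbb B$ is *repeatable* if, for every $L$, some member of $\mathcal C$ on $L$ blocks of $d$ variables becomes $g$ whenever all blocks but one are fixed to 0.

**Lemma 2.** *Every repeatable $g$ of arity $d$ extends to a function $F:\mathbb Z_Q^d\to\mathbb B$ such that*
$$y\mapsto F(x+y_1v_1+\dots+y_Nv_N)\quad\text{belongs to }\mathcal C \tag{3}$$
*for all $N$ and all $x,v_1,\dots,v_N\in\mathbb Z_Q^d$.*

*Proof.* We first construct a function on words over the alphabet $\Sigma=\mathbb B^d$. Fix $\ell$, and take a witness for Definition 4 with $L$ large. Color each set of at most $\ell$ blocks by the function that remains when the other blocks are fixed to 0. Ramsey's theorem gives $\ell$ blocks among which the color depends only on the number of blocks. This defines a function on words of length at most $\ell$. Letting $\ell$ grow and applying König's lemma, we obtain $\Lambda:\Sigma^*\to\mathbb B$ with three properties:

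* it equals $g$ on one-letter words;
* it is unchanged when the letter 0 is inserted or deleted;
* its restriction to each length belongs to $\mathcal C$.

Next we construct a group. Identify two words $\alpha,\alpha'$ if $\Lambda(\beta\alpha\beta')=\Lambda(\beta\alpha'\beta')$ for all $\beta,\beta'$. The classes form a monoid $\Gamma$ under concatenation, and $\Lambda$ is well defined on $\Gamma$. For any $\alpha,\beta,\beta'$, the function
$$y\mapsto\Lambda(\beta\alpha^{y_1}\cdots\alpha^{y_Q}\beta')$$
is symmetric. It belongs to $\mathcal C$, as one sees by replacing each 1 in the $i$th copy of $\alpha$ by $y_i$. By Lemma 1(c), $\alpha^Q$ is identified with the empty word. So $\Gamma$ is a group of exponent dividing $Q$.

Call a map $\mathbb B^N\to\Gamma$ a *program* if it is given by a word whose bits are constants or literals. Programs are closed under pointwise products, and hence under inverses. They are also closed under substitution of constants and literals. Composing a program with $\Lambda$ gives a member of $\mathcal C$.

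Let $\pi_0(u)$ be the class of the letter $u$. List the subsets $S_1,\dots,S_{2^d}$ of $[d]$ by nondecreasing size. Suppose that $\pi_{j-1}$ is a program equal to the identity at $1_{S_i}$ for all $i<j$, and put $\gamma_j=\pi_{j-1}(1_{S_j})$. Then
$$\pi_{j-1}(u\wedge1_{S_j})=\gamma_j^{\,u^{S_j}},$$
so the right-hand side is a program in $u$. The program $\pi_j(u)=\gamma_j^{-u^{S_j}}\pi_{j-1}(u)$ equals the identity at $1_{S_i}$ for all $i\le j$. At the end of this process we have the ordered product $\pi_0(u)=\prod_j\gamma_j^{\,u^{S_j}}$. Define
$$F(z)=\Lambda\Big(\prod_j\gamma_j^{\,z^{S_j}}\Big),\qquad z\in\mathbb Z_Q^d .$$
This is well defined and extends $g$.

To check (3), represent $x$ and the $v_t$ by nonnegative integers. Each coordinate of $z=x+\sum_t y_tv_t$ is then a sum of ones and variables. Expanding $z^{S_j}$ expresses $\gamma_j^{\,z^{S_j}}$ as a product of substitution instances of the program $\gamma_j^{\,u^{S_j}}$. So the argument of $\Lambda$ is a program in $y$. ∎

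**Lemma 3.** *There is $M=M(k,Q)$ with the following property. Let $G$ be a finite abelian group with $QG=0$. Suppose that $F:G\to\mathbb B$ satisfies, for some function $\Phi$,*
$$F(x)=\Phi\big((F(x+v_\omega))_{\emptyset\ne\omega\subseteq[k]}\big)\quad\text{for all }x\in G,\ v\in G^k .$$
*Then $F$ is a function of at most $M$ polynomials of degree less than $k$.*

*Proof.* Call $\sum_ic_ie(P_i)$ a *short sum* if $|c_i|\le1$, the $P_i$ are polynomials of degree less than $k$, and the number of summands is bounded in terms of $k$, $Q$ and the error $\varepsilon$ under consideration.

We first recall the usual energy argument: for $1\le j\le k$, every bounded $f$ is within $\varepsilon$ in $\|\cdot\|_{U^j}$ of a short sum with degrees less than $j$. Let $f_0$ be the conditional expectation of $f$ given a list of such polynomials, initially empty. This already suffices for $j=1$. For $j\ge2$, as long as $\|f-f_0\|_{U^j}>\varepsilon$, apply the inverse theorem to $(f-f_0)/2$ and add the resulting polynomial to the list. Each step increases $\mathbb E|f_0|^2\le1$ by a fixed amount, so the process stops after boundedly many steps. The polynomials take values in $Q^{-k}\mathbb Z/\mathbb Z$, and Fourier expansion in these values writes $f_0$ as a short sum.

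Now let $\mathcal A$ be a nonempty family of subsets of $[k]$ that is closed under taking subsets. For bounded functions $f_\omega$, put
$$\Theta(x)=\mathbb E_v\prod_{\emptyset\ne\omega\in\mathcal A}f_\omega(x+v_\omega).$$
We claim that some short sum is within $\varepsilon$ of $\Theta$ *at every point*. The proof is by induction on $|\mathcal A|$, the case $\mathcal A=\{\emptyset\}$ being trivial.

Choose a maximal $\omega\in\mathcal A$ and let $j=|\omega|$. Write $f_\omega=\sum_{i\le M_0}c_ie(P_i)+f'$, with degrees less than $j$ and $\|f'\|_{U^j}\le\varepsilon/2$. By maximality, every other factor omits some $v_t$ with $t\in\omega$. After fixing the $v_t$ with $t\notin\omega$, inequality (2) bounds the contribution of $f'$ by $\varepsilon/2$, for every $x$.

By (1), $e(P_i(x+v_\omega))$ is a product of factors $e(\pm P_i(x+v_{\omega'}))$ with $\omega'\subsetneq\omega$. Absorb those with $\omega'\ne\emptyset$ into $f_{\omega'}$. The contribution of the $i$th summand becomes $c_ie(\pm P_i(x))\Theta_i(x)$, where $\Theta_i$ is an average of the same form over $\mathcal A\setminus\{\omega\}$. Approximating each $\Theta_i$ within $\varepsilon/(2M_0)$ proves the claim.

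Finally, the hypothesis gives
$$F(x)=\sum_{\sigma\in\Phi^{-1}(1)}\mathbb E_v\prod_{\omega\ne\emptyset}\mathbb 1[F(x+v_\omega)=\sigma_\omega].$$
So $F$ is everywhere within $1/3$ of a short sum. Being Boolean, it is determined by the polynomials in that sum. ∎

Let $R$ be the largest divisor of $Q$ such that $\mathcal C$ counts modulo every prime factor of $R$.

**Lemma 4.** *Every repeatable function, whatever its arity, is determined by the residues modulo $R^k$ of at most $M$ multilinear integer polynomials of degree less than $k$.*

*Proof.* Take the extension $F$ from Lemma 2. Suppose that $F$ is not invariant under translation by some element whose order is a power of a prime $q$. Choose such an element $v$ of least order. Then $F$ is invariant under $qv$, and for some $x$ the function $\kappa(t)=F(x+tv)$ is nonconstant on $\mathbb Z_q$. By (3) with $v_1=\dots=v_N=v$, the class $\mathcal C$ counts modulo $q$.

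It follows that $F$ factors through $\mathbb Z_R^d$. By (3) and Lemma 1(b), Lemma 3 applies on this group. The resulting polynomials take values in $R^{-k}\mathbb Z/\mathbb Z$. By (1), their multilinear expansions on $\mathbb B^d$ have no monomial of size $k$ or more. Multiplying them by $R^k$ gives the statement. ∎

*Proof of Proposition 1(a).* Suppose that $\mathcal C$ counts modulo no prime other than $p$. We first show that $\deg_p$ is bounded on repeatable functions.

If $p=0$, then $R=1$ and repeatable functions are constant. Otherwise $R$ is a power of $p$. Modulo $R^k$, write each polynomial of Lemma 4 as a sum of monomials, with repetitions. By Lucas' theorem, each base-$p$ digit of its residue is a polynomial over $\mathbb F_p$ of degree at most $kR^k$. A repeatable function depends on boundedly many such digits. Since any function of $s$ elements of $\mathbb F_p$ has degree at most $s(p-1)$ in them, the bound follows.

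It remains to show that, if $\deg_p$ is unbounded on $\mathcal C$, then for every $d$ some repeatable function has $\deg_p=d$.

Let $L$ be large. Take $h\in\mathcal C$, of arity $m$, with a monomial of size at least $dL$ whose coefficient is nonzero modulo $p$. Choose $L$ disjoint $d$-element subsets $I$ of this monomial. For each of them, put
$$A_I=\Big\{x\in\mathbb B^m:\ \sum_{J\subseteq I}(-1)^{|J|}h(x\oplus1_J)\not\equiv0\pmod p\Big\}.$$
Up to sign, the sum is the value at $x$ of the formal derivative of $h$ in the variables of $I$. That derivative is a nonzero multilinear polynomial modulo $p$, so $A_I\neq\emptyset$. For $x\in A_I$, the minor $u\mapsto h(x\oplus u)$, with $u$ supported on $I$, has arity $d$ and $\deg_p=d$.

We now find one point lying in many of the sets $A_I$. Put $W=W(2^d)$. Let $x\in A_I$, and let $B_1,\dots,B_W\subseteq[m]$ be disjoint, possibly empty. Apply Lemma 1(a) to the $2^d$ minors
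$$y\mapsto h\big(x\oplus1_J\oplus y_11_{B_1}\oplus\dots\oplus y_W1_{B_W}\big),\qquad J\subseteq I.$$
Writing $B_\omega=\bigcup_{t\in\omega}B_t$, we obtain
$$x\oplus1_{B_\omega}\in A_I\quad\text{for some nonempty }\omega\subseteq[W]. \tag{4}$$
In particular, a minimum-weight point $x_I$ of $A_I$ has weight less than $W$. Otherwise we could take the $B_t$ to be singletons of its support.

Give each coordinate an independent uniform label in $\{0,\dots,W\}$, and independently choose a uniform nonempty $\omega\subseteq[W]$. Let $b$ indicate the coordinates whose label lies in $\omega$. This distribution does not depend on $I$.

For a given $I$, let $B_t$ consist of the coordinates outside the support of $x_I$ that have label $t$. With probability at least $2^{-W}$, the set $\omega$ satisfies (4) for $x_I$. Given this, all labels on the support of $x_I$ lie in $\omega$ with probability at least $(W+1)^{-W}$, and then $b=x_I\oplus1_{B_\omega}\in A_I$.

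Hence some $b$ lies in at least $(2W+2)^{-W}L$ of the sets $A_I$. A fraction at least $2^{-2^d}$ of these sets $I$ give the same minor $g$ at $b$. Restricting $u\mapsto h(b\oplus u)$ to those sets gives a witness for Definition 4, with a number of blocks that grows with $L$. There are finitely many possible $g$, so one of them is repeatable. ∎

*Proof of Proposition 1(b).* Let $\mathcal C'$ consist of the functions $h(\varphi_1,\dots,\varphi_m)$, where $h\in\mathcal C$ and each $\varphi_j$ depends on at most two variables. This class is closed under minors. A tree of depth $r$ is a formula of depth at most $2r$ over binary gates. By iteration, it therefore suffices to prove that $\mathcal C'$ is conjunction-free.

Suppose it is not. Then for every $n$ there are $h\in\mathcal C$ and $\varphi=(\varphi_j)$ as above with
$$h(\varphi(y))\ne h(\varphi(0))\quad\text{for all nonzero }y\in\mathbb B^n .$$
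By negating inputs of $h$, assume $\varphi(0)=0$. We will find a repeatable function with the same property. The obstacle is that one $\varphi_j$ may depend on variables from two different blocks, so we first show that such inputs can be switched off.

Fix a multiple $s$ of $Q$, to be chosen later, and an integer $L$. For disjoint $Y,Z\subseteq[n]$, let $h[Y,Z]$ be the value of $h$ on the following inputs: input $j$ is 0 if $\varphi_j$ depends on a variable of $Z$, and is $\varphi_j(1_Y)$ otherwise. For $n$ large, Ramsey's theorem gives a set $U$ of size $Ls$ inside which $h[Y,Z]$ depends only on the order pattern of $(Y,Z)$. This pattern is the sequence of memberships in $Y$ or $Z$, read along $Y\cup Z$ in increasing order. Cut $U$ into consecutive intervals $U_1,\dots,U_L$ of size $s$.

Fix $Y\subseteq U_i$. If $\varphi_j(1_Y)=1$, then $\varphi_j$ depends on a variable of $Y$, and hence on at most one variable outside $U_i$. So $Z\mapsto h[Y,Z]$, for $Z\subseteq U\setminus U_i$, is a minor of $h$. It depends only on the numbers of elements of $Z$ to the left and to the right of $U_i$. For $Z=U\setminus U_i$, both numbers are multiples of $Q$. Two applications of Lemma 1(c) give
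$$h[Y,U\setminus U_i]=h[Y,\emptyset]=h(\varphi(1_Y)). \tag{5}$$

Let $\psi=(\psi_1,\dots,\psi_d)$ list the nonzero functions $\mathbb B^s\to\mathbb B$ that vanish at the origin and depend on at most two variables. We define a minor of $h$ on variables $u_{i,t}$, for $i\in[L]$ and $t\in[d]$. Input $j$ receives $u_{i,t}$ if $\varphi_j$ depends on no variable of $U\setminus U_i$, and becomes $\psi_t$ when the variables outside $U_i$ are fixed to 0. There is at most one such pair $(i,t)$. All other inputs receive 0.

Let $g_i$ be the function that remains when all blocks but the $i$th are fixed to 0. By construction, $g_i(\psi(1_Y))=h[Y,U\setminus U_i]$ for $Y\subseteq U_i$. By (5), each $g=g_i$ therefore satisfies
$$g(\psi(y))\ne g(\psi(0))\quad\text{for all nonzero }y\in\mathbb B^s. \tag{6}$$
As $L$ is arbitrary and $d$ depends only on $s$, the pigeonhole principle gives a repeatable $g$ satisfying (6).

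By Lemma 4, $g\circ\psi$ is determined by $M$ multilinear polynomials of degree at most $2k$, taken modulo $R^k$. Color each set of at most $2k$ variables by its $M$ coefficients modulo $R^k$. The number of colors does not depend on $s$. So we could have chosen $s$ large enough for Ramsey's theorem to give a homogeneous set $Y$ of size $\ell=(2k)!\,R^k$. Between $0$ and $1_Y$, each polynomial changes by a sum of the form $\sum_{j=1}^{2k}a_j\binom \ell j$ modulo $R^k$. All these binomial coefficients are divisible by $R^k$, which contradicts (6). ∎

## 6 On the Intelligibility of Tree Ensembles

Table 1 is the content of the next three propositions. We begin with the tractable cases.

**Proposition 2.** *Let $\mathcal H$ be any class of rules.*

(a) *If $\mathcal H$ has type I, then $\mathcal H$-ensembles can be translated into decision trees in polynomial time, and they offer all 9 queries.*

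(b) *If $\mathcal H$ has type II, then $\mathcal H$-ensembles offer the 8 queries other than CIN.*

(c) *If $\mathcal H$ has type III, then for each $r$ the $\mathcal H$-ensembles of depth at most $r$ offer these 8 queries.*

*Proof.* (a) A Boolean function of degree at most $D$ depends on at most $D2^{D-1}$ inputs (Nisan and Szegedy 1994). These can be found by computing the coefficients $a_S$ with $|S|\le D$. Stacking the corresponding trees and removing repeated tests gives an equivalent tree of polynomial size. Decision trees offer all 9 queries (Audemard et al. 2021, Proposition 1).

(b) Let $D\ge1$ bound the modular degree. We first show that only primes $p\le4^D$ are needed. Suppose that $\deg_ph\le D$ with $p>4^D$. Since $|a_S|\le2^{|S|}$, the coefficients with $D<|S|\le2D$ are zero. So the part $P$ of $h$ of degree at most $D$ agrees with $h$ on all points of weight at most $2D$. The function $P^2-P$ has degree at most $2D$ and vanishes on those points, hence on the whole cube. Thus $P$ is Boolean and congruent to $h$ modulo $p$. It follows that $P=h$, and so $\deg_2h\le D$.

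Consider NEAR, and suppose that $\deg_ph\le D$. Each tree is the sum of the terms describing its paths to 1-leaves. Let $\mathcal T$ be the set of consistent conjunctions of the input term $t$ with at most $D$ such terms. It has polynomial size. The indicator of "$x$ has class $c$ and satisfies $t$" is an $\mathbb F_p$-linear combination of the members of $\mathcal T$.

For a prefix $u\in\mathbb B^i$, let $V(u)\in\mathbb F_p^{\mathcal T}$ indicate the terms that $u$ does not falsify. The *cost* of $u$ is its distance to the corresponding prefix of $z$. We maintain a set $K_i$ of at most $|\mathcal T|$ prefixes with the following invariant:

> for every $u\in\mathbb B^i$, the vector $V(u)$ is spanned by the vectors of the members of $K_i$ whose cost is at most that of $u$.

If $\mathcal T$ is empty there is no solution. Otherwise, start with the empty prefix. To obtain $K_{i+1}$, extend the members of $K_i$ by both bits, scan the results by increasing cost, and keep each one whose vector is independent of those already kept. Appending a given bit applies a fixed linear map to $V(u)$ and adds a fixed amount to the cost. So the invariant is preserved.

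On complete instances, the indicator above is a linear form in $V(x)$. If it is nonzero at $x$, then it is nonzero at a member of $K_n$ of no greater cost. Hence $K_n$ contains an optimal solution whenever a solution exists. We need not know $p$: we compute $K_n$ for every prime $p\le4^D$ and evaluate the ensemble on all the candidates.

For FLIP, the condition is a product of two class indicators, for the ensembles conditioned on $x_i=0$ and on $x_i=1$. The same algorithm applies, with conjunctions of at most $2D$ path terms.

(c) Apply Proposition 1(b) to the class of minors of members of $\mathcal H$. The functions represented at depth at most $r$ form a conjunction-free class that is closed under minors. Let $W(1)$ and $W(2)$ be its constants from Lemma 1.

For NEAR, let $z'$ be $z$ overwritten by the literals of $t$. An optimal solution differs from $z'$ in fewer than $W(1)$ positions. Otherwise, Lemma 1(a) would let us undo a nonempty set of these differences without changing the class. The same argument, applied to the two conditioned ensembles together, shows that FLIP has a witness of weight less than $W(2)$ if it has any. Exhaustive search thus solves both problems in polynomial time. ∎

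**Proposition 3.** *Assume ETH, and let $\mathcal H$ be any class of rules.*

(a) *If $\mathcal H$ does not have type I, then $\mathcal H$-ensembles do not offer CIN.*

(b) *If $\mathcal H$ has type III, then they do not offer IMO.*

(c) *If $\mathcal H$ has type IV, then they offer none of the 9 queries.*

*Proof.* The three parts share one scheme. Let $\alpha$ be a 3-CNF formula with $\mu$ clauses and $n\le3\mu$ variables. For a constant $w$, split the clauses into $w$ groups of nearly equal size. Any function of the truth values of $d$ groups has a decision tree that can be built in time $2^{O(d\lceil\mu/w\rceil)}$.

We will decide $\alpha$ with a constant number of queries on ensembles of such trees, using one rule that depends only on $w$. A polynomial-time algorithm for the query then decides $\alpha$ in time $O(2^{Cd\mu/w})$, where $C$ does not depend on $w$. This contradicts ETH, provided that $d/w$ can be made arbitrarily small.

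(a) For arbitrarily large $w$, some rule has a monomial of size $w$ with coefficient $a\ne0$. Fixing its other inputs to 0 gives a minor $g$ with
$$a\,y_1\cdots y_w=\sum_{S\subseteq[w]}(-1)^{w-|S|}g(y\wedge1_S).$$
Substitute the truth value of group $i$ for $y_i$, and sum over all instances. Then $2^w$ calls to CIN give the number of models of $\alpha$. Here $d=1$.

(b) We first find rules that count modulo two primes. Choose $h_1,h_2,\ldots\in\mathcal H$ with modular degree tending to infinity. By a diagonal argument, pass to a subsequence in which every Boolean function is a minor either of all but finitely many $h_j$, or of only finitely many. Let $\mathcal C$ consist of the functions of the first kind. This class is conjunction-free and closed under minors.

Fix a prime $p$ and an integer $\ell$. As in the proof of Proposition 1(a), every $h_j$ with $j$ large has a minor of arity $\ell$ with $\deg_p=\ell$. One of these finitely many functions lies in $\mathcal C$. So $\deg_p$ is unbounded on $\mathcal C$ for every prime $p$. Proposition 1(a) with $p=2$ shows that $\mathcal C$ counts modulo some prime $q$. Applying it again with $p=q$ shows that $\mathcal C$ also counts modulo a prime $q'\ne q$.

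We now use the construction of Barrington, Beigel and Rudich (1994). Let $y_i=1$ if group $i$ is violated. Let $a$ and $a'$ be the least powers of $q$ and $q'$ that exceed $\sqrt w$, and put
$$f(y)=\mathbb 1\Big[a\text{ divides }\sum_i y_i\Big],\qquad f'(y)=\mathbb 1\Big[a'\text{ does not divide }\sum_i y_i\Big].$$
Since $aa'>w$, we have $f(y)=1$ and $f'(y)=0$ exactly when $y=0$. Lucas' theorem gives $\deg_qf<a$ and $\deg_{q'}f'<a'$.

Let $\kappa$ define the counters modulo $q$ in $\mathcal C$, and choose $c_0,c_1$ with $\kappa(c_0)=0$ and $\kappa(c_1)=1$. Modulo $q$, the function $c_0+(c_1-c_0)f$ is a sum of at most $q2^w$ monomials of degree less than $a$. Hence $f$ is a counter applied to trees that each read fewer than $a$ groups. The same holds for $f'$, with $q'$ and $a'$.

Both counters are minors of a single rule $h=h_j$. So we can write
$$f(y(x))=h(T_1^0(x),\dots,T_m^0(x)),\qquad f'(y(x))=h(T_1^1(x),\dots,T_m^1(x)).$$
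Let $T_i$ test a new feature $x_0$ and then follow $T_i^{x_0}$. In the ensemble $h(T_1,\dots,T_m)$, raising $x_0$ takes some instance out of the positive class if and only if $\alpha$ is satisfiable. Negating $x_0$ handles anti-monotonicity. Here $d\le\max(q,q')\sqrt w$, and $q,q'$ do not depend on $w$.

(c) We adapt the reductions of Audemard et al. (2021), keeping the clauses short and few. Put
$$\alpha_1=x_0\wedge\alpha,\qquad\alpha_2=(x_0\vee\alpha)\wedge\bigwedge_{i=1}^n(\neg x_0\vee x_i).$$
Both are 4-CNF formulae with $O(\mu)$ clauses. The models of $\alpha_2$ are the all-ones instance and the models of $\alpha$ extended by $x_0=0$.

For any $w$, some rule has a spike of arity $w$ as a minor. Using one tree per group of clauses, we obtain ensembles $\rho_1,\rho_2$ and a class $c$ such that the instances of class $c$ under $\rho_i$ are the models of $\alpha_i$. Each of the following is equivalent to the unsatisfiability of $\alpha$.

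* **CIN, EIN.** Class $c$ of $\rho_1$ is empty.
* **DPI.** The empty term is the explanation of the instance 0 under $\rho_1$.
* **ECO.** The instance 0 has no counterfactual under $\rho_1$.
* **IIR.** The feature $x_0$ is irrelevant in $\rho_1$.
* **IMO.** The ensemble $\rho_1$ is anti-monotone in $x_0$ for class $c$. Negating $x_0$ handles monotonicity.
* **EMC.** The all-ones instance is its own minimum-weight explanation under $\rho_2$.
* **MCP.** The answer for the all-ones instance under $\rho_2$ is 0.
* **IMA.** The term $x_0$ is mandatory, or equivalently $\neg x_0$ is forbidden, for class $c$ of $\rho_2$.

For the enumerations, only the first output is needed. Again $d=1$. ∎

**Proposition 4.** *Let $\mathcal H$ be closed under minors, and consider $\mathcal H$-ensembles of depth at most 4.*

(a) *If $\mathcal H$ has type II or III, then CIN is #P-hard.*

(b) *If $\mathcal H$ has type IV, then all 9 queries are NP-hard.*

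*Hardness is under Cook reductions and, for an enumeration, concerns its first output.*

*Proof.* (a) By Proposition 1(a) with $p=0$, the class $\mathcal H$ contains all the counters for some nonconstant $\kappa:\mathbb Z_q\to\mathbb B$. Since $\kappa$ is nonconstant, some $q$th root of unity $\zeta\ne1$ satisfies $\hat\kappa:=\sum_{a\in\mathbb Z_q}\kappa(a)\zeta^{-a}\ne0$.

Let $\alpha$ be a 3-CNF formula with $\mu$ clauses and $n$ variables. Let $y_j(x)=1$ if $x$ violates clause $j$, and put $\nu(x)=\sum_jy_j(x)$. With new features $z_{j,i}$, define
$$P(x,z)=\sum_{j=1}^\mu\sum_{i=1}^\ell z_{j,i}\,y_j(x).$$
Each summand is a tree of depth at most 4. So for $0\le a<q$, the classifier $\kappa(P+a)$ is an $\mathcal H$-ensemble of depth at most 4. If $N_a$ is its number of positive instances, then
$$\sum_a\zeta^{-a}N_a=\hat\kappa\sum_{x,z}\zeta^{P(x,z)}=\hat\kappa\,2^{\mu\ell}\sum_x\Big(\frac{1+\zeta}2\Big)^{\ell\,\nu(x)} .$$
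Each model of $\alpha$ contributes 1 to the last sum. Since $|1+\zeta|<2$, a choice $\ell=O(n)$ makes the total contribution of the other assignments less than $1/4$ in absolute value. Rounding recovers the number of models of $\alpha$.

(b) The class $\mathcal H$ contains all conjunctions or all disjunctions. Use the reductions of Proposition 3(c), with one tree per clause. ∎

These propositions show that two of the queries govern the others.

**Corollary.** *Assume ETH, and let $\mathcal H$ be any class of rules.*

1. *If $\mathcal H$-ensembles offer CIN, then they can be translated into decision trees in polynomial time, and they offer all 9 queries.*
2. *If they offer IMO, then they offer the 8 queries other than CIN.*
3. *If the rules are monotone, then the ensembles offer all 9 queries or none.*

*Proof.* Only the last item needs an argument. A monotone rule with a prime implicant or a prime implicate of size $w$ has a spike of arity $w$ as a minor. If all its prime implicants and implicates are smaller, then it has a decision tree of depth at most $w^2$ (see Buhrman and de Wolf 2002), and so has degree at most $w^2$. A class of monotone rules therefore has type I or IV. ∎

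Earlier complexity analyses of tree ensembles fix the rule to be a majority or a weighted majority, and vary the number and size of the trees (Ordyniak et al. 2024; Bassan et al. 2025). In particular, they establish hardness for trees of constant size and tractability for a constant number of trees. Those results concern particular classes of types IV and I. Classifications in the style of Schaefer (1978) fix the rule to be a conjunction and vary the constraints beneath it. Here it is the rule that varies.

Several of our tools have precedents. Tractable reasoning by linear algebra is known for parity decision diagrams (Gergov and Meinel 1996). The algorithm of Proposition 2(b) combines the basis computation of Raz and Shpilka (2005) with minimum-cost bases, as used by Bodlaender et al. (2015). Programs over groups, and the Ramsey argument that ends the proof of Proposition 1(b), follow Barrington, Straubing and Thérien (1990). They show that programs over a nilpotent group, which amount to low-degree modular polynomials, cannot compute large conjunctions. Proposition 1 goes in the opposite direction, and starts without any group. In topological dynamics, the analogous passage from the determination of one vertex of a cube to nilpotent structure is due to Host, Kra and Maass (2010); see also Bergelson and Leibman (2018).

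## 7 Conclusion

We have determined which aggregation rules preserve the full intelligibility of decision trees, and which preserve all of it but counting. For bounded depth and classes closed under minors, the classification settles every query. It also explains the gap observed by Audemard et al. (2021) for tree ensembles: the gap is unavoidable for monotone rules, and the only exceptions to it come from modular counting.

One case is not fully classified. For type III at unrestricted depth, CIN and IMO are intractable, but the other queries are not determined by the type. The rules of Example 3 lose all 9 queries, since the two congruences in Proposition 3(b) can be combined into one congruence modulo 6 and used in place of the spike in Proposition 3(c). By contrast, suppose that one tree selects between a parity vote and a vote modulo 3. Then NEAR remains tractable, by running the algorithm of Proposition 2(b) at each leaf of that tree. A complete answer would have to settle whether the equivalence of a parity ensemble and a modulo-3 ensemble can be decided in polynomial time, which we leave open.

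The constants in Proposition 1 come from Ramsey theory and from the inverse theorem, and we have not estimated them. Good bounds would give explicit exponents in Proposition 2(c). The algorithm for type II does not depend on these constants, and it would be useful to know whether accurate ensembles of that type can be trained in practice.
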